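\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eqd}{\overset{d}{=}}

\title{Two Representative Quantiles Suffice in Large Markets\\
Where Every Committee Has a Mean--Dispersion Mandate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under elliptical returns, a committee of quantile maximizers has a mean--dispersion mandate, and a single quantile level represents it. This paper asks how much of the second property follows from the first. Suppose that short sales are allowed and that every committee's objective is a linear function of the portfolio plus a multiple of the square root of a quadratic form. With $m\ge2$ risky assets, the number of representatives needed can be any integer from $1$ to $m+1$. Our main result is that with infinitely many assets two representatives always suffice, because all skewness must lie along one direction. No moment or smoothness assumption is used. We also characterize these large markets by an extension of Schoenberg's theorem, construct non-elliptical ones from L\'evy processes, and show that in large finite markets of this kind two representatives approximate every committee whose levels stay away from $0$ and $1$.
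\end{abstract}

\section{Introduction}

An investment committee has two ways to delegate. It can write down a formula for a manager to maximize, or it can appoint a few people to decide on its behalf. When its members attend to different parts of the return distribution, it is not clear that either can be done without changing some decisions.

\citet{Nguyen2026} studies committees whose member $i$ ranks payoffs by the quantile $Q_{\tau_i}$. The Pareto principle then restricts spectral aggregation to the rules $\sum_i\lambda_iQ_{\tau_i}$. If the return vector $R$ is elliptical, both kinds of delegation are exact:
\begin{equation}\label{eq:elliptical}
  \sum_i\lambda_iQ_{\tau_i}[w'R]
  \;=\;w'\bar R+\kappa\sqrt{w'\Sigma w}
  \;=\;Q_{\tau_0}[w'R]
  \qquad\text{for every portfolio }w.
\end{equation}
The middle expression is a mean--dispersion mandate, and $\tau_0$ is a representative level.

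Our question concerns the link between these two equalities. \emph{If every committee has a mean--dispersion mandate, how many representatives does a committee need?} We let each committee choose its own $\bar R$, $\kappa$ and $\Sigma$, allow short sales, and assume nothing else about returns. We call such a market a mandate market.

With $m\ge2$ risky assets, the answer can be any integer from $1$ to $m+1$, even for bounded returns. The portfolio quantiles at a given level trace out an ellipsoid, and its center can move along a curve as the level changes. Each new direction taken by the curve can cost one more representative. This suggests that no bound should survive when there are infinitely many assets.

Our main result shows the opposite. In a mandate market with infinitely many assets, the center must move monotonically along a straight line. Every committee can therefore be replaced by two people, and one person is enough for all committees exactly when the market is elliptical. Mandates determine the joint law of returns through an inversion formula. If the curve bends, this formula yields negative probabilities once enough assets are included.

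Three further results complete the picture. First, we give a necessary and sufficient condition for an infinite mandate market with given quantiles to exist, and we build non-elliptical examples from L\'evy processes without positive jumps. Second, if only individuals are required to have mandates and quantile functions are continuous, an infinite market needs one, two or unboundedly many representatives, and all three cases occur. Third, for levels bounded away from $0$ and $1$, two representatives are approximately sufficient in all sufficiently large finite mandate markets.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:results} treats markets with infinitely many assets, and Section~\ref{sec:finite} treats finite markets and an example. Section~\ref{sec:conclusion} concludes. The Appendix contains the proofs.

\subsection{Related literature}

The first strand concerns quantile preferences, which go back to \citet{Manski1988} and were axiomatized by \citet{Rostek2010}. We take the committee model and the reduction \eqref{eq:elliptical} from \citet{Nguyen2026}, who suggests studying what remains of the reduction beyond elliptical returns. Our conclusion that portfolio quantile functions span at most three dimensions resembles the rank-three theorem of \citet{Gorman1981} for Engel curves. That bound comes from Slutsky symmetry, whereas ours comes from the positivity of probabilities.

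The second strand studies return distributions that simplify portfolio choice. The elliptical case is due to \citet{Chamberlain1983} and \citet{OwenRabinovitch1983}. \citet{Simaan1993} and \citet{Framstad2026} obtain fund separation for skewed returns with a given number of non-elliptical factors. Here the number of skewness directions is a conclusion. The closest earlier result we know is Theorem~4.3 of \citet{GiorgiMcNeil2014}. Using a quantile formula of \citet{Behboodian2006}, they show that the halfspace depth regions of a skew-Cauchy law are ellipsoids whose centers move along a line. In our terms this is a non-elliptical mandate market in every dimension. We show that the straight line is forced in infinite dimension, and we place their example in a family indexed by two functions.

Finally, our method descends from the theorem of \citet{Schoenberg1938} that a law which is spherical in every dimension is a scale mixture of normal laws. We borrow the idea that positivity in all dimensions produces completely monotone functions. We apply it to spheres with a moving center, and then continue these functions to negative values of the squared distance, where they restrict the motion of the center.

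\section{Quantile model}\label{sec:model}

\subsection{Markets and committees}

For a real random variable $X$ and $\tau\in(0,1)$, let $Q_\tau[X]=\inf\{x:\Prob(X\le x)\ge\tau\}$. A \emph{market} is a real vector space $E$ of portfolios with a linear map $w\mapsto X_w$ into random variables, such that $X_w$ is not almost surely constant for $w\neq0$. The number of risky assets is $m=\dim E$, and we assume $m\ge2$ throughout. The market is \emph{large} if $m=\infty$. The leading example is $X_w=\sum_iw_iR_i$, where $R_1,R_2,\dots$ are asset returns and only finitely many $w_i$ are nonzero.

A \emph{committee} is a probability measure $\mu=\sum_i\lambda_i\delta_{\tau_i}$ with finite support in $(0,1)$. Its members are its atoms, and its objective is
\[
  W_\mu(w)=\sum_i\lambda_iQ_{\tau_i}[X_w].
\]

\begin{definition}[Representation number]
A committee $\nu$ \textbf{represents} $\mu$ if $W_\nu=W_\mu$ on $E$. The \textbf{representation number} $k$ of the market is the least integer such that every committee is represented by one with at most $k$ members. If there is no such integer, $k=\infty$.
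\end{definition}

As in \eqref{eq:elliptical}, the representatives need not be members of the original committee.

\subsection{Mandate markets}

\begin{definition}[Mandate]
A committee $\mu$ \textbf{has a mandate} if there are a linear functional $\ell_\mu$, a number $\kappa_\mu$ and a positive semidefinite quadratic form $\Sigma_\mu$ such that
\[
  W_\mu(w)=\ell_\mu(w)+\kappa_\mu\sqrt{\Sigma_\mu(w)}\qquad\forall w\in E.
\]
A \textbf{mandate market} is a market in which every committee has a mandate.
\end{definition}

Committees may choose different quadratic forms, but in a mandate market one form serves them all.

\begin{lemma}[Normal form]\label{lem:normal}
A market is a mandate market if and only if
\begin{equation}\label{eq:normal}
  Q_\tau[X_w]=\ell(w)+\langle c(|z_\tau|),w\rangle+z_\tau\|w\|
  \qquad\forall \tau\in(0,1),\ w\in E.
\end{equation}
Here $\ell$ is linear, $\langle\cdot,\cdot\rangle$ is an inner product on $E$, $z_\tau=Q_\tau[Z]$ is the continuous quantile function of a nondegenerate symmetric random variable $Z$, and $c$ is a $1$-Lipschitz map from $[0,\infty)$ to the completion of $E$ with $c(0)=0$.
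\end{lemma}

We call $Z$ the benchmark and $c$ the \emph{drift}. The market is \emph{elliptical} if $c(|Z|)=0$ almost surely, so that $X_w\eqd\ell(w)+\|w\|Z$ for all $w$.

\section{Aggregation results}\label{sec:results}

\subsection{Two representatives}

Lemma~\ref{lem:normal} places no restriction on the directions that the drift can take. In a large market, only one direction is possible.

\begin{theorem}[Two representatives]\label{thm:main}
In every large mandate market there are a unit vector $e$ in the completion of $E$ and a $1$-Lipschitz function $\gamma$ with $\gamma(0)=0$ such that
\begin{equation}\label{eq:line}
  Q_\tau[X_w]=\ell(w)+\gamma(|z_\tau|)\langle e,w\rangle+z_\tau\|w\|
  \qquad\forall\tau\in(0,1),\ w\in E.
\end{equation}
The benchmark has a positive density on $\R\setminus\{0\}$, and exactly one of the following holds.
\begin{enumerate}[label=(\roman*)]
  \item $\gamma=0$, the market is elliptical, and $k=1$.
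  \item $\gamma$ is analytic with $\gamma'>0$ on $(0,\infty)$, and $k=2$.
\end{enumerate}
\end{theorem}

Thus all members measure the skewness of a portfolio by the same linear index $\langle e,w\rangle$, and those with more extreme levels attach more weight to it. A committee is summarized by two numbers: its taste for dispersion $\int z_\tau\,d\mu$ and its taste for skewness $\int\gamma(|z_\tau|)\,d\mu$. Two representatives can match both.

\subsection{Consequences of a straight drift}

In case (ii), a single representative can fail even the weak Pareto principle unless she is a dictator. Say that $\tau_0$ is weakly Paretian for a set of levels if $Q_{\tau_0}[X]\ge Q_{\tau_0}[Y]$ whenever the same inequality holds at all those levels. Here $X$ and $Y$ range over portfolios with cash, $X_w+a$.

\begin{corollary}\label{cor:pareto}
In a large non-elliptical mandate market, let $z_\tau\neq0$. The only weakly Paretian levels for the pair $\{\tau,1-\tau\}$ are $\tau$ and $1-\tau$.
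\end{corollary}

The next result shows that Theorem~\ref{thm:main} needs mandates for committees. Mandates for individuals leave exactly one more possibility.

\begin{corollary}[One, two or infinitely many]\label{cor:three}
Consider a large market with continuous quantile functions in which every one-member committee has a mandate. Then $k\in\{1,2,\infty\}$, and $k<\infty$ if and only if the market is a mandate market. All three values occur.
\end{corollary}

\subsection{A possibility result}

We now determine which benchmarks and drifts can appear in \eqref{eq:line}. A smooth function $G$ on an interval is \emph{completely monotone} if $(-1)^jG^{(j)}\ge0$ for all $j\ge0$.

\begin{definition}[Admissible pair]
Let $\Lambda$ be a finite measure on $[0,\infty)$. Let $c:[0,\infty)\to\R^n$ have $c(0)=0$ and Lipschitz constant less than one. The pair $(\Lambda,c)$ is \textbf{admissible} if, for every $p\in\R^n$, the image of the measure $r\,\Lambda(dr)$ under
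\[
  r\longmapsto r^2-|p-c(r)|^2
\]
has a completely monotone density $G_p$ on $(0,\infty)$. The part of the image on $(-\infty,0]$ is ignored.
\end{definition}

\begin{theorem}[Large mandate markets]\label{thm:exist}\leavevmode
\begin{enumerate}[label=(\roman*)]
  \item Let $Z$ be symmetric and nondegenerate, let $\Lambda$ be the law of $|Z|$, and let $\gamma$ be $1$-Lipschitz with $\gamma(0)=0$. A large market satisfying \eqref{eq:line} exists if and only if $(\Lambda,\theta\gamma)$ is admissible for every $\theta\in[0,1)$.
  \item In every large non-elliptical mandate market,
  \begin{equation}\label{eq:T}
    X_w\eqd\ell(w)+\langle e,w\rangle\,T+\varepsilon\,\|w\|\sqrt{T^2+K(T)}\qquad\forall w\in E.
  \end{equation}
  Here $\varepsilon$ is a fair random sign independent of $T\ge0$, and $K:[0,\infty)\to[0,\infty)$ is convex with $K(0)=0$. On $(0,\infty)$, $T$ has density $g(t)/\sqrt{t^2+K(t)}$ for a nonzero completely monotone function $g$.
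  \item Conversely, let $K$, $g$ and $T$ be as in (ii), and suppose that $K''$ is completely monotone. Then some large non-elliptical mandate market satisfies \eqref{eq:T}.
\end{enumerate}
\end{theorem}

For $\gamma=0$, part (i) is Schoenberg's theorem. The functions $K$ in part (iii) are the Laplace exponents of L\'evy processes with no positive jumps and nonnegative mean. Two representatives can be needed even when tails are light. For instance, $K(t)=t^{3/2}$ and $g(t)\propto e^{-t}$ give a market in which every payoff has a finite exponential moment.

\section{Finite Markets and Investment Applications}\label{sec:finite}

\subsection{Exact and approximate representation}

The bound of two is not the limit of the exact bounds for finite markets.

\begin{proposition}[Finite markets]\label{prop:finite}
A mandate market with $m<\infty$ assets has $k\le m+1$. For every finite $m\ge2$, each value $k\in\{1,\dots,m+1\}$ is attained by a mandate market whose returns are bounded and have a continuous density.
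\end{proposition}

However, away from the extreme levels, the representatives beyond the second contribute little when $m$ is large. This holds uniformly over all benchmarks and drifts.

\begin{theorem}[Approximate representation]\label{thm:approx}
For every $\alpha\in(0,1/2)$ and $\delta>0$ there is a finite $m_0=m_0(\alpha,\delta)$ with the following property. In every mandate market with $m\ge m_0$, and for every committee $\mu$ with levels in $[\alpha,1-\alpha]$, some committee $\nu$ with at most two members satisfies
\[
  |W_\mu(w)-W_\nu(w)|\le\delta\,\bigl(Q_{1-\alpha/2}[X_w]-Q_{\alpha/2}[X_w]\bigr)
  \qquad\forall w\in E.
\]
\end{theorem}

\subsection{Portfolio committees under skew-Cauchy returns}

For skew-Cauchy returns in canonical form, the formula of \citet{GiorgiMcNeil2014} reads
\[
  Q_\tau[w'R]=\beta w_1\sqrt{1+z_\tau^2}+z_\tau\|w\|,
\]
where $0<\beta<1$ and $Z$ is standard Cauchy. This is the case $K(t)=2t/\beta+(\beta^{-2}-1)t^2$ and $g(t)=2/(\pi(\beta+t))$ of Theorem~\ref{thm:exist}, so the L\'evy process is a Brownian motion with drift.

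The representatives can be found explicitly. Put $x_\tau=\tan(\pi\tau/2)$. Then $2z_\tau=x_\tau-x_\tau^{-1}$ and $2\sqrt{1+z_\tau^2}=x_\tau+x_\tau^{-1}$, so it is enough to match $A=\int x_\tau\,d\mu$ and $B=\int x_\tau^{-1}\,d\mu$. Since $AB\ge1$, this is done by two equally weighted members with levels
\[
  \tau_\pm=\frac2\pi\arctan\Bigl(A\pm\sqrt{A^2-A/B}\Bigr).
\]
These levels do not depend on $\beta$. For the three equally weighted committees considered by \citet{Nguyen2026}, they are as follows.
\begin{center}
\begin{tabular}{lcc}
\toprule
members' levels & $\tau_-$ & $\tau_+$\\
\midrule
$(0.05,0.10,0.50)$ & $0.053$ & $0.406$\\
$(0.05,0.50,0.90)$ & $0.070$ & $0.870$\\
$(0.50,0.75,0.90)$ & $0.548$ & $0.882$\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusion and further research}\label{sec:conclusion}

If every committee can delegate to a mean--dispersion formula, then in a large market every committee can also delegate to two people. The second person is needed exactly when the market is not elliptical. In finite markets the exact requirement can grow with the number of assets, but away from extreme levels the error from using only two representatives vanishes as that number grows.

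Three questions remain open. Theorem~\ref{thm:approx} is proved by compactness and gives no rate in $m$. The exact criterion in Theorem~\ref{thm:exist}(i) is implicit, and the explicit conditions in (ii) and (iii) do not coincide. Finally, our results say nothing about markets in which even individuals lack mandates.

\appendix
\section{Appendix}

\subsection{Classical results used}

\begin{description}
\item[Fenchel's theorem.] Every point in the convex hull of a connected subset of $\R^d$ is a convex combination of at most $d$ points of the set \citep[Theorem~18]{Eggleston1958}.

\item[Bernstein's theorem.] A function on $(0,\infty)$ is completely monotone if and only if it is the Laplace transform of a positive measure on $[0,\infty)$ \citep[Chapter~IV]{Widder1941}. If nonzero, it is therefore positive and analytic. A distribution $G$ with $(-1)^jG^{(j)}\ge0$ for all $j$ is a completely monotone function, because all its derivatives are measures.

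\item[Landau's theorem.] The Laplace transform of a positive measure is singular at its abscissa of convergence, if that abscissa is finite \citep[Chapter~II, Theorem~5b]{Widder1941}. Hence, if a completely monotone function on $(0,\infty)$ extends analytically to $(a,\infty)$ with $a<0$, the extension is completely monotone.

\item[First passage.] Let $\Psi(t)=at+bt^2+\int_0^\infty(e^{-ts}-1+ts)\,\Pi(ds)$, where $a\in\R$, $b\ge0$, and $\Pi$ is a positive measure with $\int\min(s,s^2)\,\Pi(ds)<\infty$. Suppose $\Psi(\infty)=\infty$. For $\rho>0$, the equation $\Psi(t)=\rho$ has a unique positive root $t(\rho)$, and $t'$ is completely monotone \citep[Chapter~VII, Theorem~1]{Bertoin1996}. If $g$ is completely monotone, so is $g(t(\rho))\,t'(\rho)$. Hence, for $C\ge0$, the image of $g(t)\,dt$ under $\Psi-C$ has a completely monotone density on $(0,\infty)$.

\item[Wave kernel.] Let $N=2j+1$ and $r>0$. The distribution $\omega_r=\pi^{-j}r\,\delta^{(j)}(r^2-|x|^2)$ on $\R^N$ is supported on the sphere $|x|=r$ and has Fourier transform $\cos(r|\xi|)$. It is the time derivative of the forward fundamental solution of the wave equation \citep[Section~6.2]{Hormander1990}. We put $\omega_0=\delta_0$.
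\end{description}

We use the wave kernel in the following form. Write $x=(p,v)\in\R^n\times\R^{N-n}$ with $n<N$. Given $\chi\in C_c^\infty(\R^n)$ and $h\in C_c^\infty(0,\infty)$, define
\[
  \phi_{\chi,h}(p,v)=\frac{2\,\chi(p)\,h(|v|^2)}{\sigma\,|v|^{N-n-2}},
\]
where $\sigma$ is the surface measure of the unit sphere in $\R^{N-n}$. Polar coordinates in $v$ give, for $a\in\R^n$,
\begin{equation}\label{eq:wave}
  \bigl\langle\omega_r,\ \phi_{\chi,h}\bigl((a,0)+\cdot\bigr)\bigr\rangle
  =\pi^{-j}\,r\int\chi(p)\,h^{(j)}\bigl(r^2-|p-a|^2\bigr)\,dp.
\end{equation}

\subsection{Proof of Lemma \ref{lem:normal}}

\begin{proof}
Averaging \eqref{eq:normal} over a committee gives a mandate. Conversely, consider a mandate market. The even part of $w\mapsto Q_\tau[X_w]$ has the form $\pm\sqrt{A_\tau}$ with $A_\tau$ positive semidefinite.

Take two levels whose forms $A$ and $B$ are nonzero. The equally weighted committee has a mandate. Squaring its even part shows that $C=\sqrt{AB}$ is a quadratic form. Restrict to any finite-dimensional subspace on which $A$ and $B$ are nonzero. If one of them, say $A$, has rank at least two, it is irreducible over $\R$. Then $AB=C^2$ shows that $A$ divides $C$, so $B$ is proportional to $A$. If both have rank one, $C$ vanishes exactly on the union of their kernels. The zero set of a nonnegative quadratic form is a subspace, so the kernels coincide and again $B$ is proportional to $A$.

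Hence $Q_\tau[X_w]=\ell_\tau(w)+z_\tau\sqrt{\Sigma(w)}$ for one form $\Sigma$ and linear functionals $\ell_\tau$. Monotonicity in $\tau$, applied to $w$ and $-w$, gives
\begin{equation}\label{eq:lip}
  |\ell_\tau(w)-\ell_u(w)|\le(z_\tau-z_u)\sqrt{\Sigma(w)}\qquad(u<\tau).
\end{equation}
If $\Sigma(w)=0$, then $X_w$ is constant. So $\Sigma$ is positive definite and defines an inner product, and $z$ is nondecreasing and nonconstant.

Suppose that $z$ jumps at $\tau$. Let $S\in\R^2$ be the payoffs of two orthonormal portfolios. By \eqref{eq:lip}, the quantile function of $\xi'S$ jumps at $\tau$ for all unit vectors $\xi$ with at most one exception. The midpoint of the jump is $\xi'a+r$ for fixed $a\in\R^2$ and $r\in\R$. For each nonexceptional $\xi$, the line $\{x:\xi'(x-a)=r\}$ misses the support of $S$ and has mass on both sides. Every point with $|x-a|>|r|$ lies on such a line, since it solves the equation for two unit vectors. So the support lies in the disc $|x-a|\le|r|$. This disc lies on one side of each line, a contradiction.

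Thus $z$ is continuous, and by \eqref{eq:lip} so are all the quantile functions. The identity $Q_\tau[-X]=-Q_{1-\tau}[X]$ now gives $z_{1-\tau}=-z_\tau$ and $\ell_{1-\tau}=\ell_\tau$. Put $\ell=\ell_{1/2}$. By \eqref{eq:lip} and the Riesz theorem, $\ell_\tau-\ell=\langle c(|z_\tau|),\cdot\rangle$ for a $1$-Lipschitz map $c$ with $c(0)=0$. If $Z$ is bounded, extend $c$ continuously by a constant.
\end{proof}

By \eqref{eq:normal}, $|X_w-\ell(w)|$ is stochastically smaller than $2\|w\|\,|Z|$. So $w\mapsto X_w-\ell(w)$ is continuous in probability and extends linearly to the completion of $E$. When convenient, we therefore assume that $E$ is a Hilbert space, $\ell=0$, and
\begin{equation}\label{eq:law}
  X_w\eqd\langle c(|Z|),w\rangle+\|w\|Z .
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}}

The first lemma extracts complete monotonicity from high dimension. It is stated for sequences so that it also serves Theorem~\ref{thm:approx}.

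\begin{lemma}\label{lem:limit}
Consider markets satisfying \eqref{eq:law}, with benchmarks $Z_i$, drifts $c_i$ and dimensions $m_i\to\infty$, where $m_i=\infty$ is allowed. In each market fix $n$ orthonormal vectors. Suppose that the coordinates of $c_i$ along them converge locally uniformly to $c:[0,\infty)\to\R^n$, and that the laws of $|Z_i|$ converge vaguely on $[0,\infty)$ to $\Lambda$. Then $(\Lambda,\theta c)$ is admissible for every $\theta\in[0,1)$.
\end{lemma}

\begin{proof}
We only use $n\le2$, and prove the lemma in that case. Fix $j\ge1$ and $N=2j+1$. Choose integers $L_i\to\infty$ with $L_i^2+n+N\le m_i$ for large $i$. In market $i$, let $e_1,\dots,e_n$ be the given vectors. Choose orthonormal $u_1,\dots,u_N$ orthogonal to them and to $c_i(l/L_i)$ for $l=1,\dots,L_i^2$. Then $|\langle c_i(r),u_a\rangle|\le1/L_i$ for $r\le L_i$.

Let $S_i\in\R^N$ be the payoffs of the orthonormal portfolios
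\[
  \theta e_a+\sqrt{1-\theta^2}\,u_a\quad(a\le n),\qquad u_a\quad(n<a\le N),
\]
and let $\tilde c_i$ be the coordinates of $c_i$ along them. Then $\tilde c_i$ is $1$-Lipschitz and converges locally uniformly to $(\theta c,0)$. By \eqref{eq:law} and the symmetry of $Z_i$, the characteristic function of $S_i$ is $\Ex[e^{\mathrm i\xi'\tilde c_i(|Z_i|)}\cos(|\xi|Z_i)]$. Fourier inversion and Fubini's theorem give, for nonnegative $\phi\in C_c^\infty(\R^N)$,
\begin{equation}\label{eq:pos}
  0\le\Ex\,\phi(S_i)=\Ex\,F_i(|Z_i|),\qquad
  F_i(r)=\langle\omega_r,\phi(\tilde c_i(r)+\cdot)\rangle .
\end{equation}

The expression $\langle\omega_r,\phi(a+\cdot)\rangle$ is continuous in $(r,a)$, as its Fourier representation shows. So $F_i$ converges locally uniformly. Suppose $\phi$ is supported in $|x|\le M$. Then $F_i(r)=0$ whenever $r-|\tilde c_i(r)|>M$. For large $i$ this inequality holds at $r_0=(M+1)/(1-\theta)$. It then holds for all $r\ge r_0$, because $r-|\tilde c_i(r)|$ is nondecreasing. We may therefore pass to the limit in \eqref{eq:pos}. With $\phi=\phi_{\chi,h}$ and $\chi,h\ge0$, formula \eqref{eq:wave} gives
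\[
  \int\chi(p)\left[\int h^{(j)}\bigl(r^2-|p-\theta c(r)|^2\bigr)\,r\,\Lambda(dr)\right]dp\ \ge\ 0 .
\]
The bracket is continuous in $p$, hence nonnegative for every $p$. This says that $(-1)^jG_p^{(j)}\ge0$ in the sense of distributions. The case $j=0$ is trivial, so $G_p$ is completely monotone.

For $n>2$ the same argument gives the inequality for all $j\ge n/2$. The remaining ones follow because a nonnegative smooth function with $(-1)^jG^{(j)}\ge0$ for all large $j$ differs from a completely monotone one only by terms of growth at least linear, and these are excluded by $\int_0^\rho G_p=O(\sqrt\rho)$. In detail, if $(-1)^{j}G_p^{(j)}\ge0$ and $j\ge2$, then $(-1)^{j-1}G_p^{(j-1)}$ is nonincreasing. A negative value would force $|G_p|$ to grow at least linearly, so it is nonnegative, and we descend by induction.
\end{proof}

The second lemma is the main step.

\begin{lemma}[Straightening]\label{lem:straight}
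Let $\Lambda((0,\infty))>0$, and let $(\Lambda,0)$ and $(\Lambda,c)$ be admissible. Then the image of $r\,\Lambda(dr)$ under $r\mapsto r^2$ has a positive analytic density $f$, and $c$ is analytic on $(0,\infty)$. Put $\rho_p(x)=x-|p-c(\sqrt x)|^2$.
\begin{enumerate}[label=(\alph*)]
  \item If $x_1>0$ and $\rho_p'(x_1)>0$, then $\rho_p'>0$ on $[x_1,\infty)$, and $(f/\rho_p')\circ\rho_p^{-1}$ is completely monotone on $(\rho_p(x_1),\infty)$. The inverse is taken on $[x_1,\infty)$.
  \item Either $c=0$, or $c=\gamma e$ for a unit vector $e$ and a function $\gamma$ with $\gamma'>0$ on $(0,\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Admissibility of $(\Lambda,0)$ at $p=0$ gives a nonzero completely monotone density $f$. Write $b(x)=c(\sqrt x)$.

\emph{Analyticity.} Both functions $r\pm|p-c(r)|$ increase strictly to infinity, and $\rho_p(0)\le0$. So $\{\rho_p>0\}$ is a half-line, which $\rho_p$ maps homeomorphically onto $(0,\infty)$. On this half-line,
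\[
  \int_{\rho_p(x')}^{\rho_p(x)}G_p=\int_{x'}^{x}f .
\]
Both $G_p$ and $f$ are positive and analytic. Hence $\rho_p$ is analytic there, and
\begin{equation}\label{eq:G}
  G_p(\rho_p(x))\,\rho_p'(x)=f(x)\qquad\text{whenever }\rho_p(x)>0 .
\end{equation}
Given $x_0>0$, we have $\rho_p(x_0)>0$ for all $p$ near $b(x_0)$. Since $\rho_p-\rho_q=2\langle p-q,b\rangle+|q|^2-|p|^2$, the map $b$ is analytic near $x_0$. So every $\rho_p$ is analytic on all of $(0,\infty)$, with
\begin{equation}\label{eq:affine}
  \rho_p'(x)=1+2\langle p-b(x),\,b'(x)\rangle .
\end{equation}

\emph{Part (a).} Fix $x_1>0$ and let
\[
  H=\{p:\rho_p'(x_1)>0\},\qquad D=\{p:\rho_p'>0\text{ on }[x_1,\infty)\}\subset H .
\]
By \eqref{eq:affine}, $H$ is convex. By \eqref{eq:G}, $\rho_p'>0$ wherever $\rho_p>0$. Hence $0\in D$. Also, for $p$ in a bounded set, $\rho_p'>0$ beyond a fixed value of $x$. So $D$ is open.

Let $p\in D$. The function $(f/\rho_p')\circ\rho_p^{-1}$ is analytic on $(\rho_p(x_1),\infty)$, and by \eqref{eq:G} it equals $G_p$ on the positive part of this interval. By Landau's theorem it is completely monotone on the whole interval, even if $\rho_p(x_1)<0$. In particular it is nonincreasing, which means that
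\[
  \rho_p'(x)\ \ge\ \frac{f(x)}{f(x_1)}\,\rho_p'(x_1)\qquad\forall x\ge x_1 .
\]
This inequality passes to limits in $p$, so $D$ is closed in $H$. Since $H$ is connected, $D=H$. This proves (a).

\emph{Part (b).} Let $x\ge x_1$. By (a), the affine function \eqref{eq:affine} of $p$ is positive on $H$. The set $H$ is a half-space with inner normal $b'(x_1)$, or all of $\R^n$ if $b'(x_1)=0$. In both cases $b'(x)$ must be a nonnegative multiple of $b'(x_1)$. If $b'(x_1)=0$ for some $x_1$, then $b$ is constant on $[x_1,\infty)$, and analyticity gives $b=0$. Otherwise $b'$ never vanishes and has a fixed direction $e$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take any plane in $E$. Apply Lemma~\ref{lem:limit} with $n=2$ to the constant sequence of markets, for $\theta=0$ and $\theta=1/2$. By Lemma~\ref{lem:straight}, $Z$ has a positive density away from zero, and the projection of $c$ on the plane stays on a ray from the origin. Any two values of $c$ lie in a common plane, so $c$ itself stays on a ray. Taking a plane that contains this ray gives \eqref{eq:line} and the alternative for $\gamma$.

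By \eqref{eq:line}, $W_\mu$ depends only on the $\mu$-average of the continuous planar curve $\tau\mapsto(z_\tau,\gamma(|z_\tau|))$. Fenchel's theorem gives $k\le2$. If $\gamma=0$, the intermediate value theorem gives $k=1$. Otherwise take $z_\tau\neq0$. The committee $\frac12(\delta_\tau+\delta_{1-\tau})$ has objective $\ell+\gamma(|z_\tau|)\langle e,\cdot\rangle$. A single representative $\tau_0$ would need $z_{\tau_0}=0$ and would then have objective $\ell$, which is different. So $k=2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exist}}

The following converse to Lemma~\ref{lem:limit} includes a scale function $s$, which is needed only for Corollary~\ref{cor:three}.

\begin{lemma}\label{lem:build}
Let $Z$ be symmetric with a density, and let $\Lambda$ be the law of $|Z|$. Let $\gamma$ and $s>0$ be continuous on $[0,\infty)$. Suppose that, for every $p\in\R$, the image of $s(r)^{-1}r\,\Lambda(dr)$ under $r\mapsto r^2-(p-\gamma(r))^2/s(r)^2$ has a completely monotone density $G_p$ on $(0,\infty)$. Then there are random variables $R_1,R_2,\dots$ such that, for every finitely supported $w$,
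\[
  \sum_iw_iR_i\ \eqd\ w_1\gamma(|Z|)+Z\Bigl(s(|Z|)^2w_1^2+\sum_{i\ge2}w_i^2\Bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
By Bernstein's theorem, $G_p(\rho)=\int e^{-y\rho}M_p(dy)$. The measures $M_p$ depend measurably on $p$, since their Laplace transforms do. For $a>0$, substituting $t=(p-\gamma(r))/s(r)$ and using $r^2-t^2\ge r(r-|t|)$ gives
\begin{equation}\label{eq:mass}
  \iint\frac{a}{a+y}\,M_p(dy)\,dp
  =\int_{\R}\int_0^\infty ae^{-a\rho}G_p(\rho)\,d\rho\,dp
  =\int\!\!\int_{-r}^{r}ar\,e^{-a(r^2-t^2)}\,dt\,\Lambda(dr)\le2 .
\end{equation}
Letting $a\to\infty$ shows that the restriction $M$ of $M_p(dy)\,dp$ to $\{y>0\}$ is finite.

Fix $j\ge1$. On $\R\times\R^{2j}$, consider the two tempered distributions with Fourier transforms
\[
  \int e^{\mathrm i\xi p-|\eta|^2/(4y)}\,M(dp,dy)
  \qquad\text{and}\qquad
  \Ex\Bigl[e^{\mathrm i\xi\gamma(|Z|)}\cos\Bigl(Z\sqrt{s(|Z|)^2\xi^2+|\eta|^2}\Bigr)\Bigr].
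\]
The first has density $\int(y/\pi)^je^{-y|v|^2}M_p(dy)=\pi^{-j}(-1)^jG_p^{(j)}(|v|^2)$ at $(p,v)$. The second is the $\Lambda$-average of the images of $\omega_r$ under $(p,v)\mapsto(\gamma(r)+s(r)p,v)$. By \eqref{eq:wave}, with \eqref{eq:mass} justifying Fubini's theorem, both assign the value $\pi^{-j}\iint\chi(p)h^{(j)}(\rho)G_p(\rho)\,d\rho\,dp$ to $\phi_{\chi,h}$. Both are invariant under rotations of $v$. So they agree off the axis $\{v=0\}$.

Their difference has finite order and is supported on the axis. It is therefore annihilated by all monomials in $v$ of high degree, so its Fourier transform is a polynomial in $\eta$ for each $\xi$. Both transforms tend to zero as $|\eta|\to\infty$. For the first this is dominated convergence. For the second it follows from $\sqrt{s^2\xi^2+|\eta|^2}-|\eta|\to0$ and the Riemann--Lebesgue lemma. Hence the two transforms are equal, and in particular $M$ has mass one.

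Let $(R_1,Y)$ have law $M$. For $i\ge2$ put $R_i=N_i/\sqrt{2Y}$, where the $N_i$ are standard normal, independent of each other and of $(R_1,Y)$. The equality of the transforms for all $j$ is the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exist}]
\textit{(i)} Necessity is Lemma~\ref{lem:limit} for a constant sequence, with $n=1$ and the vector $e$. For sufficiency, admissibility at $\theta=0$ shows that $Z$ has a density conditional on $Z\neq0$. Apply Lemma~\ref{lem:build} to this conditional law, with drift $\theta\gamma$ and $s=1$. Multiply the resulting sequence by an independent indicator with mean $\Prob(Z\neq0)$. This gives $\sum_iw_iR_i\eqd\theta w_1\gamma(|Z|)+\|w\|Z$. Let $\theta\uparrow1$. L\'evy's continuity theorem and Kolmogorov's extension theorem give a sequence with the same property for $\theta=1$. The right side is a continuous nondecreasing function of $Z$, and it is nondegenerate for $w\ne0$. So \eqref{eq:line} holds.

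\textit{(ii)} Let $t^*=\sup\gamma$. On $[0,t^*)$ define $\psi(t)=\gamma^{-1}(t)^2$ and $K(t)=\psi(t)-t^2$. Then $K(0)=0$, and $K\ge0$ because $\gamma$ is $1$-Lipschitz. With $T=\gamma(|Z|)$ we obtain \eqref{eq:T}. The density of $T$ on $(0,t^*)$ is $g/\sqrt\psi$, where $g=(f\circ\psi)\,\psi'$ and $f$ is as in Lemma~\ref{lem:straight}.

Fix $\theta\in(0,1)$ and apply Lemma~\ref{lem:straight}(a) to $(\Lambda,\theta\gamma)$. In the variable $t$,
\begin{equation}\label{eq:K}
  \rho_p(\psi(t))=K_\theta(t)+2\theta pt-p^2,\qquad K_\theta(t)=K(t)+(1-\theta^2)t^2 .
\end{equation}
For every real $p$, if $K_\theta'+2\theta p$ is positive at $t_1$, it stays positive to the right of $t_1$. So $K_\theta'$ is nondecreasing. Letting $\theta\uparrow1$ shows that $K$ is convex.

Now fix $\theta$ and $t_1\in(0,t^*)$, and take $p$ large. By Lemma~\ref{lem:straight}(a) and an affine change of variable, the image of $g(t)\,dt$ on $(t_1,t^*)$ under $t\mapsto t+K_\theta(t)/(2\theta p)$ has a completely monotone density on the half-line $(t_1+K_\theta(t_1)/(2\theta p),\infty)$. In particular $g/(1+K_\theta'/(2\theta p))$ is nonincreasing on $(t_1,t^*)$. Letting $p\to\infty$ shows that $g$ is nonincreasing, hence bounded, there. Since $K_\theta\ge0$, dominated convergence shows that the image measures converge as distributions on $(t_1,\infty)$ to $g\mathbf 1_{\{t<t^*\}}$. This limit is completely monotone and nonzero, hence everywhere positive. As $t_1$ is arbitrary, $t^*=\infty$ and $g$ is completely monotone on $(0,\infty)$.

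\textit{(iii)} Put $\psi(t)=t^2+K(t)$, $Z=\varepsilon\sqrt{\psi(T)}$ and $\gamma(r)=\psi^{-1}(r^2)$. Since $\psi'\ge0$ and $\psi''\ge2$, the function $\psi'^2-4\psi$ is nondecreasing, hence nonnegative. So $\gamma$ is $1$-Lipschitz. The image of $r\,\Lambda(dr)$ under $\gamma$ is $g(t)\,dt$.

Apply Bernstein's theorem to $K''$ and integrate twice, using $0\le K'(0+)<\infty$. This shows that $K$ has the form of $\Psi$ in the first-passage result. So does $K_\theta(t)+2\theta pt$ for all $\theta\in[0,1)$ and $p\in\R$, and this function tends to infinity. By \eqref{eq:K} and the first-passage result, $(\Lambda,\theta\gamma)$ is admissible. Part (i) supplies the market, which is not elliptical because $\gamma(|Z|)=T$ is not almost surely zero.
\end{proof}

\subsection{Proofs of Corollaries \ref{cor:pareto} and \ref{cor:three}}

\begin{proof}[Proof of Corollary \ref{cor:pareto}]
The levels $\tau$ and $1-\tau$ are trivially weakly Paretian. Choose $w$ with $\langle e,w\rangle=1/2$. Let $X=X_w-\ell(w)$ and $Y=-X+\gamma(|z_\tau|)$. By \eqref{eq:line},
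\[
  Q_u[X]-Q_u[Y]=\gamma(|z_u|)-\gamma(|z_\tau|).
\]
Both members are indifferent between $X$ and $Y$, so a weakly Paretian $\tau_0$ is indifferent too. Since $\gamma$ is strictly increasing, $z_{\tau_0}=\pm z_\tau$. Since $Z$ has no atom away from zero, $\tau_0\in\{\tau,1-\tau\}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:three}]
Suppose $k<\infty$. Take portfolio quantile functions $q_1,\dots,q_d$ such that $1,q_1,\dots,q_d$ are linearly independent. The convex hull of the curve $(q_1,\dots,q_d)$ has interior points in $\R^d$. All coordinates are nondecreasing, so the curve is Lipschitz when parametrized by their sum. Every point of the hull is a convex combination of $k$ points of the curve. The hull is therefore a locally Lipschitz image of a subset of $\R^{2k-1}$, and $d\le2k-1$. Thus the kernel $(\tau,w)\mapsto Q_\tau[X_w]$ has finite rank, and its even parts in $w$,
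\[
  \sqrt{A_\tau(w)}=\tfrac12\bigl(Q_\tau[X_w]-Q_{1-\tau}[X_w]\bigr),\qquad\tau\ge\tfrac12,
\]
span a finite-dimensional space of functions.

Square roots of pairwise non-proportional, nonzero, positive semidefinite forms are linearly independent. Indeed, restrict finitely many of them to a generic affine line. Those of rank one have kinks at distinct real points, and the others have distinct nonreal branch points. So the nonzero $A_\tau$ lie on finitely many rays. The levels $\tau\ge1/2$ with $A_\tau\ne0$ form an interval. By continuity, the levels belonging to each ray form a relatively closed subset of it. Hence there is only one ray, and every committee has a mandate. Theorem~\ref{thm:main} gives $k\le2$, as well as the converse.

The value $k=1$ occurs for independent normal returns, and $k=2$ occurs by Theorem~\ref{thm:exist}(iii). For $k=\infty$, let $B(x)=2-e^{-x}$, $s(r)=B(r^2)^{-1/2}$ and $\gamma=0$, and let $Z$ have density proportional to $s(|z|)e^{-z^2}$. The measure in Lemma~\ref{lem:build} is a multiple of the image of $e^{-x}dx$ under
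\[
  x-p^2B(x)=(1-p^2)x+p^2(e^{-x}-1+x)-p^2 .
\]
By the first-passage result it has a completely monotone density. Since $B$ is positive and concave, $x/B(x)$ is increasing. Lemma~\ref{lem:build} therefore gives a large market with
\[
  Q_\tau[X_w]=z_\tau\Bigl(\frac{w_1^2}{B(z_\tau^2)}+\sum_{i\ge2}w_i^2\Bigr)^{1/2}.
\]
Every individual has a mandate, but the quadratic forms are not proportional. By Lemma~\ref{lem:normal} this is not a mandate market, so $k=\infty$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:finite}}

\begin{proof}
Separating the even and odd parts of \eqref{eq:normal} shows that $\nu$ represents $\mu$ exactly when the two give the same average to $(z_\tau,c(|z_\tau|))\in\R^{m+1}$. Fenchel's theorem gives $k\le m+1$.

Now fix a target $k\in\{1,\dots,m+1\}$ and an odd $N\ge m$. Let $p_0$ be a smooth radial density on $\R^N$ that is positive exactly on the open unit ball, and let $Z$ be one coordinate under $p_0$. Choose smooth functions $b_1,\dots,b_{k-1}$ with values in $[0,1]$ and disjoint compact supports in $(0,1/(2k))$, and points $r_a$ with $b_a(r_a)=1$. For small $\epsilon>0$ put
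\[
  c=\epsilon\,(b_1,\dots,b_{k-1},0,\dots,0),\qquad
  \varphi_\epsilon(\xi)=\Ex\bigl[e^{\mathrm i\xi'c(|Z|)}\cos(|\xi|Z)\bigr].
\]
For a unit vector $u$, the function $t\mapsto\varphi_\epsilon(tu)$ is the characteristic function of $u'c(|Z|)+Z$. The density of this variable is supported in $[-1,1]$ and is bounded in $C^{N+1}$, uniformly in $u$ and small $\epsilon$. Hence $|\varphi_\epsilon(\xi)|\le C(1+|\xi|)^{-N-1}$. The inverse Fourier transform $p_\epsilon$ is therefore continuous, and it converges uniformly to $p_0$ by dominated convergence. It is real because $\varphi_\epsilon(-\xi)=\overline{\varphi_\epsilon(\xi)}$.

The difference $p_\epsilon-p_0$ is an average of the distributions $\omega_r(\cdot-c(r))-\omega_r$, which vanish for $r\ge1/2$. It is thus supported in the ball of radius $1/2+\epsilon$, where $p_0$ is bounded away from zero. So $p_\epsilon$ is a probability density for small $\epsilon$. Its first $m$ coordinates are bounded, have a continuous density, and satisfy \eqref{eq:normal}.

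Consider the equally weighted committee with $z$-values $r_1,\dots,r_{k-1},3/4$. Its average of each $b_a(|z|)$ is positive, and its average of $z$ exceeds $1/(2k)$. A representing committee needs a member with $|z|$ in the support of each $b_a$, and another with $z>1/(2k)$. These are $k$ distinct members. Fenchel's theorem in $\R^k$ shows that $k$ members suffice for every committee.
\end{proof}

\subsection{Proof of Theorem \ref{thm:approx}}

\begin{proof}
We claim that, if $m$ is large enough in terms of $\alpha$ and $\delta$, there is a unit vector $e$ with
\begin{equation}\label{eq:near}
  \operatorname{dist}\bigl(c(r),\R e\bigr)\le\delta\,z_{1-\alpha/2}\qquad\text{for }0\le r\le z_{1-\alpha}.
\end{equation}
Suppose that this fails along a sequence of mandate markets with $m_i\to\infty$. Then $z_{1-\alpha}>0$ in each of them, and we may rescale payoffs so that $z_{1-\alpha/2}=1$. Let $r_i$ maximize $\|c_i\|$ on $[0,z_{1-\alpha}]$. Some $c_i(r_i')$ with $r_i'\le z_{1-\alpha}$ is farther than $\delta$ from the line spanned by $c_i(r_i)$. Hence $\|c_i(r_i)\|>\delta$, and the two vectors span a parallelogram of area greater than $\delta^2$. Since $c_i$ is $1$-Lipschitz, $z_{1-\alpha}>\delta$, and so $\Prob(\delta\le|Z_i|\le1)\ge\alpha$.

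Take an orthonormal basis of the plane spanned by the two vectors. By the theorems of Arzel\`a--Ascoli and Helly, along a subsequence the coordinates of $c_i$ in this plane converge locally uniformly to some $c$, and the laws of $|Z_i|$ converge vaguely to some $\Lambda$. The limit $c$ takes two linearly independent values, and $\Lambda([\delta,1])\ge\alpha$. By Lemma~\ref{lem:limit}, $(\Lambda,0)$ and $(\Lambda,c/2)$ are admissible. This contradicts Lemma~\ref{lem:straight}(b) and proves the claim.

Given $\mu$, Fenchel's theorem provides a committee $\nu$ with at most two levels, both in $[\alpha,1-\alpha]$, and the same average of $(z_\tau,\langle c(|z_\tau|),e\rangle)$. By \eqref{eq:normal} and \eqref{eq:near},
\[
  |W_\mu(w)-W_\nu(w)|\le2\delta\,z_{1-\alpha/2}\|w\|
  =\delta\,\bigl(Q_{1-\alpha/2}[X_w]-Q_{\alpha/2}[X_w]\bigr).\qedhere
\]
\end{proof}

\end{document}
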